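# How Small Can an EVOI-Sufficient Query Set Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may query its user before choosing among $m$ decisions needs a set of queries to select from. Cohn, Singh and Durfee (2014) showed that for every prior, one of the $\binom mk$ decision queries has maximum Expected Value of Information (EVOI) among all $k$-response queries. We determine how much smaller a query set can be, in the worst case over decision problems, if it may contain arbitrary queries and need only guarantee a fraction $\alpha$ of the optimal EVOI for every prior. For fixed $k\ge2$ and $\alpha\in(0,1]$, the smallest size is
$$\Theta\big(m^{\min\{k,\lceil\alpha k\rceil+1\}}\big),$$
and for $\alpha=1$ it is exactly $\binom mk$. When the queries are used to build depth-$n$ trees, exact sufficiency takes $(1+o(1))\binom m{k^n}$ queries as $m\to\infty$. Any constant fraction of the optimum still takes a number of queries doubly exponential in $n$, once $m$ exceeds a fixed polynomial in $k^n$. Finally, for fixed $k$, $n$ and each integer $2\le\tau<k^n$, we determine within a factor of 8 the best guarantee available from $O(m^\tau)$ queries.

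## 1 Introduction

The questions that an agent can put to its user are often fixed before the agent knows what it will be uncertain about. A route planner, for example, may be shipped with a catalogue of questions, each of which had to be worded and tested. The planner later forms beliefs about a particular driver and selects the questions with the highest Expected Value of Information (EVOI). Its designer would like a catalogue that is small and that serves well whatever those beliefs turn out to be.

Cohn, Singh and Durfee (2014) call a set of $k$-response queries *EVOI-sufficient* if restricting the agent to it never costs any EVOI. For a single query (the myopic setting), they proved that decision queries, which ask for the best of $k$ decisions, are sufficient. For $n$ adaptive queries (the nonmyopic setting), they proved that decision queries are not sufficient, but that decision-set queries are. With $m$ decisions, their constructions use on the order of $m^k$ and $m^{k^n}$ distinct queries.

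In this paper we ask whether a better design could use far fewer. There is reason to hope so. A general query can depend on the values of all $m$ decisions, so it can ask for a hash of the best decision or compare two lotteries, and it might do the work of many decision queries. In a tree, a few queries can also be combined in many ways. And a designer might gladly accept a fraction $\alpha$ of the optimal EVOI in return for a much shorter catalogue.

We show that in the worst case these freedoms buy little. In the myopic setting we find the exact exponent of $m$ for every fixed $k$ and $\alpha$. It equals $k$ whenever $\alpha>1-2/k$, and a subset of the decision queries always attains it. In the nonmyopic setting the exponent stays proportional to $k^n$ for every constant $\alpha$. Thus the failure of decision query trees is shared by every query set of comparable size.

## 2 Related Work

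We compare our results with earlier work along three dimensions.

**Sufficiency of particular query sets.** The closest work is that of Cohn et al. (2014), whose model we adopt. Their negative result is a four-decision example that concerns decision queries only. Viappiani and Boutilier (2010) connect optimal choice queries with optimal recommendation sets, and use submodularity to select them. Zhang, Durfee and Singh (2017) construct approximately optimal policy queries in reward-uncertain Markov decision processes and project them onto trajectory queries. These papers analyze specified forms of query. We know of no earlier lower bound on the cardinality of an arbitrary EVOI-sufficient set, whether exact or approximate.

**Menus fixed in advance.** Song (2026) studies finite menus of statistical experiments that are installed before the task is revealed. There the criterion is local asymptotic estimation risk, each menu has a most informative member for each task, and the rates come from a covering problem. Our queries are generally incomparable, and our bounds concern growth in the number of decisions.

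**Proof techniques.** Chan, Lee, Raghavendra and Steurer (2016) prove lower bounds for linear programs by approximating each function in a small family by a function of few coordinates, and then planting a hard instance at a random location. We borrow this plan. Our approximation step is the standard energy-increment argument (see Tao, 2006). The parts specific to querying are a planting that hides the instance among decisions of little value, the hard priors, and the treatment of adaptive trees.

## 3 Problem Formulation

### 3.1 Decision Problems

A decision problem consists of a model space $\Omega$, a set $U$ of $m$ decisions, and values $V^u_\omega$. A prior is a distribution $\psi$ on $\Omega$ under which the values are integrable. Without querying, the agent obtains $V^*_\psi=\max_u\mathbb E_\psi[V^u_\omega]$.

All our lower bounds use the *cube problem*, in which $\Omega=[0,1]^U$ and $V^u_\omega=\omega_u$, with finitely supported priors. We write $[s]=\{1,\dots,s\}$.

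### 3.2 Queries and Query Trees

An $r$-response query $q$ measurably assigns to each $\omega$ a probability vector $q(\omega)$ over $r$ responses. A *decision query* asks which of $k$ given decisions is best. The set $D_k$ contains one such query for each $k$-subset of $U$. A *decision-set query* gives $k$ sets of decisions and asks which of them contains the best decision in their union. Ties go to the smallest index, and empty sets are never chosen.

For a set $Q$ of $k$-response queries, $M_n(Q)$ is the set of depth-$n$ trees with queries from $Q$. Responses are conditionally independent given $\omega$. The *value* $V^*_{\psi|\mu}$ of a query or tree $\mu$ is the expected value of acting optimally on its responses, and
$$\mathrm{EVOI}(\mu,\psi)=V^*_{\psi|\mu}-V^*_\psi .$$

Throughout, $k\ge2$, $K=k^n$ and $m\ge K$. Cohn et al. (2014, Theorems 1 and 2 and their proofs) show that the largest EVOI of any depth-$n$ tree of $k$-response queries is
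$$\mathrm{OPT}_K(\psi)=\max_{|S|=K}\mathbb E_\psi\Big[\max_{u\in S}V^u_\omega\Big]-V^*_\psi. \tag{1}$$

### 3.3 Approximate Sufficiency

Query sets are finite and nonempty. For $\alpha\in(0,1]$, we call $Q$ *$\alpha$-sufficient at depth $n$* if
$$\max_{\mu\in M_n(Q)}\mathrm{EVOI}(\mu,\psi)\ge\alpha\,\mathrm{OPT}_K(\psi)\qquad\text{for every prior }\psi.$$
The set $Q$ may depend on the decision problem but not on the prior. The tree may depend on both.

Let $N_{k,n}(m,\alpha)$ be the least $N$ such that every problem with $m$ decisions has a set of at most $N$ $k$-response queries that is $\alpha$-sufficient at depth $n$.

## 4 Summary of Theoretical Results

Except in item 3, asymptotic notation refers to $m\to\infty$ with the other parameters fixed.

1. (*For one query, the exponent is a step function of $\alpha$.*) Theorem 1 shows that $N_{k,1}(m,\alpha)=\Theta(m^{\min\{k,\lceil\alpha k\rceil+1\}})$. The lower bound holds even if the queries in the set may have any fixed number of responses.

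2. (*For exact sufficiency, the known constructions are optimal.*) Theorem 2 shows that $N_{k,1}(m,1)=\binom mk$ and $N_{k,n}(m,1)=(1+o(1))\binom mK$.

3. (*Approximation does not remove the doubly exponential cost of depth.*) By Theorem 3 and Corollary 1, for fixed $k$ and $\alpha$ and all large $n$, we have $N_{k,n}(m,\alpha)\ge(m/C)^{\Omega(K)}$ whenever $m\ge C=2^{14}K^{16}$.

4. (*Decision queries are weak in trees, but nearly the best for their number.*) For $n\ge2$ and $m>K$, their worst-case guarantee is exactly $n(k-1)/K$ (Theorem 4). No $O(m^k)$ queries can guarantee more than $nk/K$. This is a case of the general tradeoff in Theorem 5.

## 5 Myopic Query Sets

Our constructions rest on a standard sampling observation.

**Lemma 1.** *(A fraction of the decisions gives the same fraction of the EVOI.)*

Let $u_0$ be Bayes-optimal under $\psi$. For each integer $0\le v\le K$, there is a set $T$ of at most $v$ decisions such that
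$$\mathbb E_\psi\Big[\max_{u\in T\cup\{u_0\}}V^u_\omega-V^{u_0}_\omega\Big]\ge\frac vK\,\mathrm{OPT}_K(\psi).$$

*Proof.* Let $S$ attain (1), and let $T$ be a uniformly random $v$-subset of $S$. For each $\omega$, the quantity in brackets is nonnegative, and $T$ contains a best member of $S$ with probability at least $v/K$. So the inequality holds on average over $T$. □

The lower bound takes two steps. We first show that a few valuable decisions can be hidden so that each query of a small set effectively sees only some of them. We then give a prior for which such a partial view has limited worth.

### 5.1 Hiding a Small Problem among Decoys

**Lemma 2.** *(A query's dependence on small sets of coordinates is confined to one bounded set.)*

Let $y=(y_u)_{u\in R}$ be finitely many independent finite-valued random variables. Let $f(y)$ be a probability vector of length $r$, and write $f_S=\mathbb E[f\mid y_S]$. For every integer $s\ge1$ and every $\eta>0$, there is $J\subseteq R$ with $|J|\le sr/\eta^2$ such that
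$$\mathbb E\|f_S-f_{S\cap J}\|_1\le\eta\qquad\text{whenever }|S|\le s.$$

*Proof.* Start with $J=\emptyset$. While some $S$ with $|S|\le s$ has $\mathbb E\|f_{J\cup S}-f_J\|_2^2>\eta^2/r$, replace $J$ by $J\cup S$. By orthogonality, each step raises $\mathbb E\|f_J\|_2^2$ by more than $\eta^2/r$. This quantity lies in $[0,1]$, so there are at most $r/\eta^2$ steps.

For the final $J$, independence gives $\mathbb E[f_{J\cup S}-f_J\mid y_S]=f_S-f_{S\cap J}$. By Jensen's inequality, $\mathbb E\|f_S-f_{S\cap J}\|_2^2\le\eta^2/r$. The Cauchy–Schwarz inequality gives the claim. □

Fix integers $s\ge1$ and $r\ge2$, a number $\eta\in(0,1]$, and a distribution $\nu$ with finite support $A\subset[0,1]$. Put $\varepsilon=\eta/r$. Given a *core prior* $\pi$ on $A^s$ and an injection $\sigma:[s]\to U$, we call the decisions outside $\sigma([s])$ *decoys*. The *planted prior* $\psi_\sigma$ on the cube is generated as follows.

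1. Form a set $R$ containing $\sigma([s])$ and, independently with probability $\varepsilon$, each decoy.
2. Independently draw $x\sim\pi$, and set $\omega_{\sigma(i)}=x_i$.
3. Give the decoys in $R$ independent values from $\nu$. Give all other decoys value 0.

Each decoy has mean at most $\varepsilon$, and all values are nonnegative. We will use the following consequence.

> **(D)** If a decision rule uses at most $r$ distinct decisions, replacing its decoys by core decisions lowers its expected value by at most $r\varepsilon=\eta$.

For a query $q$ and any $x\in A^s$, let $q^{\sigma,R}(x)$ be the average of $q(\omega)$ over step 3. This is the query that $q$ induces on the core. We call a function on $A^s$ *$t$-local* if it depends on at most $t$ coordinates.

**Lemma 3.** *(A small query set is nearly local on some planted core.)*

Let $t\ge0$ be an integer and let $C=4s^2r^2/\eta^4$. Let $F$ be a set of queries on the cube, each with at most $r$ responses, such that $1\le|F|\le(m/C)^{t+1}$. Then there is a $\sigma$ for which, with probability at least $1-\eta$, the set $R$ is *good* in the following sense. For each $q\in F$ there is a $t$-local query $g$ on $A^s$ with
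$$\mathbb E_{x\sim\nu^s}\|q^{\sigma,R}(x)-g(x)\|_1\le\eta
\qquad\text{and}\qquad
\mathbb E_{\nu^s}[g]=\mathbb E_{\nu^s}[q^{\sigma,R}].$$

*Proof.* The hypothesis implies $m\ge C$. For each $q\in F$ and $R\subseteq U$, apply Lemma 2 with $y\sim\nu^R$ and $f(y)=q(y,0)$, where the coordinates outside $R$ are zero. The resulting set $J(q,R)$ does not depend on $\sigma$.

Put $S=\sigma([s])$. Under the identification $x_i=y_{\sigma(i)}$, we have $q^{\sigma,R}=f_S$. If $|S\cap J(q,R)|\le t$, then $g=f_{S\cap J(q,R)}$ has the required properties.

Now choose $\sigma$ uniformly at random. The probability of a pair $(\sigma,R)$ with $S\subseteq R$ depends only on $|R|$. Hence, given $R$, the map $\sigma$ is a uniformly random injection into $R$. If $|R|\ge\varepsilon m/2$, it follows that
$$\Pr\big(|S\cap J(q,R)|>t\mid R\big)\le\Big(\frac{s\,|J(q,R)|}{|R|}\Big)^{t+1}\le\Big(\frac{2s^2r^2}{\eta^3m}\Big)^{t+1}=\Big(\frac\eta2\cdot\frac Cm\Big)^{t+1}.$$
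The sum of these probabilities over $q\in F$ is at most $\eta/2$.

The size of $R$ has mean at least $\varepsilon m$ and variance at most $\varepsilon m$. Chebyshev's inequality gives
$$\Pr(|R|<\varepsilon m/2)\le\frac4{\varepsilon m}\le\frac{\eta^3}{s^2r}\le\frac\eta2.$$
So $R$ fails to be good with probability at most $\eta$ on average over $\sigma$, and therefore for some $\sigma$. □

### 5.2 A Core on which Local Queries Are Weak

Our core has $k$ *contenders*, numbered $1,\dots,k$, and a *safe* decision, numbered 0, that is always slightly worse than the best contender. Leaving the safe decision pays only if the agent is nearly certain which contender is best.

Let $L\ge3$ be an integer. Draw $X_1,\dots,X_k$ independently and uniformly from $[L]$, and put $M=\max_{i\ge1}X_i$ and $X_0=M-1/L$. Let $\pi_L$ be the distribution of the value vector $(X_0,\dots,X_k)/L$.

**Lemma 4.** *(Seeing $t<k$ values gives at most about $(t-1)/k$ of the optimum.)*

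Under $\pi_L$, the safe decision is Bayes-optimal, and choosing the best contender gains $1/L^2$ over it. For $1\le t\le k-1$, every $t$-local query, with any number of responses, has EVOI at most
$$\frac1{L^2}\Big(\frac{t-1}k+\frac{2k}L\Big).$$

*Proof.* The gain of the best contender is immediate. For the bound, we may let the agent observe $X_T$ exactly, where $|T|\le t$. The posterior advantage of contender $i$ over the safe decision is
$$\frac1L\Big(\frac1L-\mathbb E[M-X_i\mid X_T]\Big)\le\frac1L\Big(\frac1L-\Pr(X_i<M\mid X_T)\Big).$$
Call the observation *useful* if $\Pr(X_i<M\mid X_T)<1/L$ for some contender $i$. The expected gain over the safe decision is at most $\Pr(\text{useful})/L^2$.

*Case 1: $T=\emptyset$.* Each contender is beaten by any given other contender with probability $(1-1/L)/2\ge1/L$. The observation is not useful, so the safe decision is Bayes-optimal.

*Case 2: $T\ne\emptyset$ and $0\notin T$.* Some contender is unobserved. Suppose that no observed value equals $1$ or $L$. An observed contender is then beaten whenever a given unobserved one equals $L$. An unobserved contender is beaten whenever it equals 1. Each of these events has probability $1/L$, so the observation is not useful. Hence $\Pr(\text{useful})\le2k/L$.

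*Case 3: $0\in T$.* The agent sees $M$ and at most $t-1$ contenders, leaving $w\ge2$ contenders unobserved. Suppose that $M\ge2$ and that all observed contenders are below $M$. The unobserved values are then uniform over the vectors in $[M]^w$ with maximum $M$. Each of them equals $M$ with probability
$$\frac{M^{w-1}}{M^w-(M-1)^w}\le\frac{M^{w-1}}{M^{w-1}+M^{w-2}(M-1)}\le\frac23,$$
so the observation is not useful. Finally, $\Pr(M=1)\le1/L$, and
$$\Pr(X_i=M)=\frac1L\sum_{a=1}^L(a/L)^{k-1}\le\frac1k+\frac1L.$$
Hence $\Pr(\text{useful})\le(t-1)/k+t/L$. □

### 5.3 The Size of the Smallest Sufficient Set

We now combine Lemmas 1, 3 and 4.

**Theorem 1.** *(The smallest $\alpha$-sufficient set has size $\Theta(m^\beta)$.)*

Let $k\ge2$ and $\alpha\in(0,1]$, and put
$$\beta=\min\{k,\lceil\alpha k\rceil+1\},\qquad\gamma=\alpha-\frac{\beta-2}k>0.$$

(a) Every problem with $m\ge k$ decisions has a set of at most $\binom m\beta$ decision queries that is $\alpha$-sufficient at depth 1.

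(b) Let $Q$ be a set of queries on the cube, each with at most $r\ge2$ responses. If $\max_{q\in Q}\mathrm{EVOI}(q,\psi)\ge\alpha\,\mathrm{OPT}_k(\psi)$ for every finitely supported $\psi$, then $|Q|>(m/C)^\beta$. Here $C=O(r^2k^{18}/\gamma^{16})$, with an absolute implied constant.

In particular, $N_{k,1}(m,\alpha)=\Theta(m^\beta)$ for fixed $k$ and $\alpha$.

*Proof.* (a) For each $\beta$-subset of $U$, include one decision query whose $k$ decisions contain that subset. If $\beta=k$, sufficiency follows from (1). Otherwise it follows from Lemma 1 with $v=\beta-1\ge\alpha k$.

(b) Put $t=\beta-1$, so that $1\le t\le k-1$. We use the core $\pi=\pi_L$ with $s=k+1$ and $L=\lceil4k/\gamma\rceil$. By Lemma 4, every $t$-local query on the core has value at most $V^*_\pi+(\alpha-\gamma/2)/L^2$.

Let $\nu$ spread mass $k/(k+1)$ uniformly over the $L$ possible values of a contender, and mass $1/(k+1)$ uniformly over the $L$ possible values of the safe decision. Each point $x$ in the support of $\pi$ has $\pi(x)=L^{-k}$, so
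$$\frac{\pi(x)}{\nu^s(x)}=\Big(1+\frac1k\Big)^k(k+1)L\le B:=3(k+1)L.$$
Set
$$\eta=\frac{\gamma}{3(B+2)L^2},\qquad C=\frac{4s^2r^2}{\eta^4}.$$
Since $1/\eta=O(k^4/\gamma^4)$, this $C$ has the stated order.

Suppose that $|Q|\le(m/C)^\beta$. Take $\sigma$ from Lemma 3 with $F=Q$, and let $\psi=\psi_\sigma$. Decoys have mean at most $\eta<1/L^2$, which is below every value of the safe decision. Thus $V^*_\psi=V^*_\pi$ and $\mathrm{OPT}_k(\psi)\ge1/L^2$.

Fix $q\in Q$. By (D), there are core decisions $i(j)$, one for each response $j$, such that
$$V^*_{\psi|q}\le\eta+\mathbb E_R\,\mathbb E_{x\sim\pi}\sum_jq^{\sigma,R}_j(x)\,x_{i(j)}.$$
The inner expectation is at most 1, so the sets $R$ that are not good contribute at most $\eta$. For a good $R$, replacing $q^{\sigma,R}$ by its $t$-local approximation changes the inner expectation by at most $B\eta$. Therefore
$$\mathrm{EVOI}(q,\psi)\le\frac{\alpha-\gamma/2}{L^2}+(B+2)\eta<\frac\alpha{L^2}\le\alpha\,\mathrm{OPT}_k(\psi).$$
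This holds for every $q\in Q$, a contradiction. □

For example, any fixed positive fraction of the optimal binary EVOI requires order $m^2$ queries. For $k=10$, guaranteeing 80% takes order $m^9$ queries, and guaranteeing 81% takes order $m^{10}$. Since $C$ is polynomial in $r$, even queries with $m^{o(1)}$ responses leave a lower bound of $m^{\beta-o(1)}$.

## 6 Nonmyopic Query Sets

We next count the distinct queries from which good trees can be built. We treat exact sufficiency first, then approximate sufficiency, and finally the special case of decision queries.

### 6.1 Exact Sufficiency

**Theorem 2.** *(Every set of $K$ decisions needs its own root query.)*

For all $k\ge2$, $n\ge1$ and $m\ge K$,
$$\binom mK\le N_{k,n}(m,1)\le\sum_{i=1}^n\binom m{k^i}.$$

*Proof.* The upper bound counts the queries in the construction of Cohn et al. (2014, Lemma 2). For each set of $k^i$ decisions with $1\le i\le n$, include one decision-set query that splits it into $k$ equal parts. With these queries, a depth-$n$ tree can find a best member of any $K$-set, and so can attain (1).

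For the lower bound, let $Q$ be 1-sufficient on the cube. Let $\Omega_0$ consist of the vectors whose coordinates are a permutation of $1/m,2/m,\dots,1$, and put $\lambda=1/(2K)$. For a $K$-set $S$, consider the prior that spreads mass $1-\lambda$ uniformly over the unit vectors indexed by $S$, and mass $\lambda$ uniformly over $\Omega_0$. Take an optimal tree in $M_n(Q)$, and label each of its $K$ leaves with a Bayes-optimal decision.

The value of this tree is at least $\mathbb E[\max_{u\in S}\omega_u]\ge1-\lambda$. If some member of $S$ labelled no leaf, the value would be at most $(1-\lambda)(1-1/K)+\lambda<1-\lambda$. So the labels are exactly the members of $S$, each used once. To attain $\mathbb E[\max_{u\in S}\omega_u]$, the tree must then reach the best member of $S$ with probability one at every $\omega\in\Omega_0$. Thus, on $\Omega_0$, its root query $q_S$ deterministically names the subtree containing the best member of $S$.

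Let $S'\ne S$ be another $K$-set. Choose $u\in S\setminus S'$, and choose $v\in S$ in a different subtree of the root from $u$. Take a ranking of $U$ with $v$ first, and then move $u$ to the top. This changes the response to $q_S$ but not the response to $q_{S'}$. Hence the $\binom mK$ queries $q_S$ are distinct. □

### 6.2 Approximate Sufficiency

Applying Lemma 3 to each query separately would not suffice for trees, because two responses can be uninformative separately and informative together. We instead apply it to all sequences of $d$ queries, and allow the last $n-d$ levels of the tree to be arbitrary.

**Theorem 3.** *(Small query sets fail even on independent Bernoulli values.)*

Let $1\le d\le n$ and $t\ge0$ be integers, let $0<p\le1/(2K)$ and $0<\delta\le1$, and put $C=2^{10}K^8/\delta^4$. Let $Q$ be a set of $k$-response queries on the cube with $|Q|^d\le(m/C)^{t+1}$. Then there is a prior $\psi$ with independent $\{0,1\}$-valued coordinates under which the optimal depth-$n$ tree has value at least $1-(1-p)^K$, while
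$$V^*_{\psi|\mu}\le(t+k^{n-d})\,p+\delta\qquad\text{for every }\mu\in M_n(Q).$$

*Proof.* Take $s=r=K$, $\eta=\delta/(4K)$, $\nu=\mathrm{Bernoulli}(p)$ and $\pi=\nu^K$. For each $d$-tuple from $Q$, form the $k^d$-response query that asks all of its members. Apply Lemma 3 to the set $F$ of these queries, and let $\psi=\psi_\sigma$.

Under $\psi$, the values are independent Bernoulli variables, with mean $p$ on the core and $\varepsilon p$ elsewhere. Finding a best core decision has value $1-(1-p)^K$, which proves the first claim.

Fix $\mu\in M_n(Q)$. By (D), at a cost of $\eta$ we may suppose that its leaves carry core decisions. For each node $\ell$ reached after $d$ responses, let $I_\ell\subseteq[K]$ index the decisions at the leaves below it. Then $|I_\ell|\le k^{n-d}$.

Fix a good $R$, and let $f_\ell(x)$ be the probability of reaching $\ell$ given $R$ and the core values $x$. Then $\sum_\ell f_\ell(x)=1$, and the tree's expected value given $R$ is at most
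$$\sum_\ell\mathbb E_\pi\Big[f_\ell(x)\max_{i\in I_\ell}x_i\Big]. \tag{2}$$

The path to $\ell$ specifies $d$ queries and their responses, so $f_\ell$ is one coordinate of $q^{\sigma,R}$ for some $q\in F$. There is therefore a function $g_\ell\ge0$, depending on a set $T_\ell$ of at most $t$ coordinates, with $\mathbb E|f_\ell-g_\ell|\le\eta$ and $\mathbb Eg_\ell=\mathbb Ef_\ell$. There are at most $K$ nodes $\ell$, and $\pi(0)=(1-p)^K\ge1/2$. Consequently
$$\sum_\ell\mathbb Eg_\ell=1,\qquad\sum_\ell g_\ell(0)\ge1-2K\eta. \tag{3}$$

Now use the inequality
$$\max_{i\in I_\ell}x_i\le\mathbf 1\{x_{T_\ell}\ne0\}+\sum_{i\in I_\ell\setminus T_\ell}x_i.$$
The coordinates outside $T_\ell$ are independent of $g_\ell$, so
$$\mathbb E\Big[g_\ell\max_{i\in I_\ell}x_i\Big]\le\mathbb Eg_\ell-(1-p)^tg_\ell(0)+k^{n-d}p\,\mathbb Eg_\ell.$$
Summing over $\ell$ and applying (3), we find that (2) is at most
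$$K\eta+1-(1-p)^t(1-2K\eta)+k^{n-d}p\;\le\;(t+k^{n-d})p+3K\eta.$$
The decoys and the sets $R$ that are not good add at most $2\eta$. Finally, $(3K+2)\eta\le\delta$. □

**Corollary 1.** *(Constant additive or multiplicative accuracy needs an exponent proportional to $K$.)*

Let $Q$ be a set of $k$-response queries on the cube.

(a) If $n\ge2$ and $|Q|\le\big(m/(2^{30}K^8)\big)^{K/8}$, then for some prior with independent Bernoulli values, every tree in $M_n(Q)$ falls short of the optimal EVOI by more than $1/10$.

(b) If $Q$ is $\alpha$-sufficient at depth $n$ and $m\ge C=2^{14}K^{16}$, then for every integer $1\le d\le n$,
$$|Q|\ge(m/C)^{(\alpha K-k^{n-d}-1)/d}.$$

*Proof.* (a) Apply Theorem 3 with $d=2$, $t=\lfloor K/4\rfloor$, $p=1/(2K)$ and $\delta=1/32$. The shortfall is at least $1-e^{-1/2}-1/4-1/32>1/10$.

(b) Put $y=\alpha K-k^{n-d}-1$. We may assume $y>0$. Suppose that $|Q|^d<(m/C)^y$, and apply Theorem 3 with $t=\lceil y\rceil-1$, $p=1/K^2$ and $\delta=p/2$.

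Since $V^*_\psi\ge0$, a tree with a fraction $\alpha$ of the optimal EVOI has at least a fraction $\alpha$ of the optimal value. Thus
$$\alpha\big(1-(1-p)^K\big)\le(t+k^{n-d})p+\delta. \tag{4}$$
Here $1-(1-p)^K\ge Kp-K^2p^2/2=(K-\frac12)p$. So (4) gives $y\le t$, a contradiction. □

For fixed $k$ and $\alpha$, choose a constant $d$ with $k^{-d}\le\alpha/2$. For $n\ge d$, the exponent in (b) is at least $(\alpha K/2-1)/d$. Hence $2^{\Omega(k^n)}$ queries are needed as soon as $m\ge2C$.

### 6.3 Decision Query Trees

For comparison with these general bounds, we determine the exact size of the loss that Cohn et al. (2014, Theorem 3) showed to be positive.

**Theorem 4.** *(Decision query trees guarantee exactly $n(k-1)/K$ of the optimum.)*

Let $n\ge2$ and $m>K$. Then $D_k$ is $\alpha$-sufficient at depth $n$ in every problem with $m$ decisions if and only if $\alpha\le n(k-1)/K$.

*Proof.* Put $v=n(k-1)$. The binomial expansion of $(1+(k-1))^n$ shows that $v\le K-2$. Comparing the current best decision with $k-1$ new ones in each round finds a best member of any set of $v+1$ decisions. By Lemma 1, $D_k$ is $(v/K)$-sufficient.

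For the converse, rank $K$ contenders uniformly at random. Give the first value 1, and give the others distinct values in $(0,1/2]$ according to rank. Add a safe decision of value $1-1/(2K)$. All remaining decisions have value 0 and can be ignored in any query.

Place the contenders and the safe decision in $K+1$ singleton groups. After each query, merge the groups of the decisions it mentions, and tell the agent the complete order within the merged group. This information determines the response, so it can only help the agent. Each query reduces the number of groups by at most $k-1$. Hence at least three groups always remain, and after $i\le n$ queries the safe decision's group holds $c_i\le v$ contenders. Say that the best contender is *found* if it lies in that group. The agent knows whether this has happened.

Consider a history after which the best contender is not found. Every ranking consistent with the revealed orders produces this same history. Given the orders of the contenders within groups, all their interleavings are equally likely. Conditioning further on the best contender lying outside the safe group, it lies in any other group $H$ with probability $|H|/(K-c_i)$.

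The next query determines $c_{i+1}$, and it leaves the best contender unfound with probability $(K-c_{i+1})/(K-c_i)$. So
$$Z_i=\frac{\mathbf 1\{\text{not found after }i\text{ queries}\}}{K-c_i}$$
is a martingale with $Z_0=1/K$. It follows that $\Pr(\text{not found after }n\text{ queries})\ge(K-v)/K$.

If the best contender is not found, at least two groups may contain it, each with probability at least $1/K$. Every contender then has posterior mean at most $1-1/(2K)$, and the safe decision is optimal, as it is under the prior. The tree's EVOI is therefore at most $(v/K)\cdot1/(2K)$, whereas $\mathrm{OPT}_K=1/(2K)$. □

## 7 Algorithms for Query Sets of Polynomial Size

We now give two algorithms showing that Theorem 3 is nearly tight. Fix an integer $2\le\tau<K$, and put
$$h=\lfloor\log_k\tau\rfloor,\qquad d=n-h\ge1,\qquad a=\lceil\log_2d\rceil.$$
Let $H_{k,\tau}$ consist of the $k$-response decision-set queries whose sets are disjoint and contain at most $\tau$ decisions in total. Then $|H_{k,\tau}|\le(km+1)^\tau$.

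Each algorithm takes $T$ and $u_0$ from Lemma 1 for some $v\le d(\tau-1)$, and searches $T\cup\{u_0\}$. Such a $v$ is admissible because $d(\tau-1)<k^{d-1}k^{h+1}=K$. We may assume $u_0\notin T$. Paths that finish early are padded with queries whose responses are ignored.

**Balanced Tournament.** If $\tau<k$, then $d=n$. Comparing the current best decision with $\tau-1$ new ones in each round handles $v=d(\tau-1)$.

If $\tau\ge k$, put $b=\lfloor\tau/k\rfloor\le k^h$ and $v=d(k-1)b$. Divide $T\cup\{u_0\}$ into $1+d(k-1)$ groups of size at most $b$. Use $d$ queries to find a group containing a best decision, each time comparing the current best group with $k-1$ new groups. Then use $h$ queries to find a best decision within that group.

Since $\tau-1\le kb+k-2\le2(k-1)b$, in both cases the algorithm guarantees at least the fraction $d(\tau-1)/(2K)$ of the optimal EVOI.

**Shrinking Tournament.** This algorithm keeps the incumbent set small, so that nearly all of each query is spent on new decisions. Suppose that $G=d-1-2a^2$ is positive. Put $c=\lceil\tau/d\rceil$, $b=\tau-c$ and $v=Gb$, and note that $b\ge(\tau-1)(1-1/d)$. Divide $T$ into $G$ groups of size at most $b$, and order the groups uniformly at random.

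1. Start with the incumbent set $\{u_0\}$. Compare it with each group in turn, with ties going to the incumbent.
2. When a group wins, use $a$ halving queries to reduce it to at most $c$ decisions that include a best one. These become the incumbent. At the $(2a+1)$-th win, stop instead and choose $u_0$.
3. After the last group, find a best member of the incumbent with at most $h+1$ queries.

The depth is at most $G+2a^2+h+1=n$, and all the queries lie in $H_{k,\tau}$.

Fix $\omega$, and rank the groups by their best values, breaking ties in a fixed way. The number of wins is at most the number $Y$ of records in a random permutation of $G$ items. The record indicators are independent, with means $1,1/2,\dots,1/G$ (Rényi, 1962). Hence
$$\mathbb E[2^Y]=\prod_{i=1}^G(1+1/i)=G+1\le d,\qquad\Pr(Y>2a)\le d\,2^{-2a}\le1/d.$$
So for every $\omega$, the algorithm finds a best member of $T\cup\{u_0\}$ with probability at least $1-1/d$, and otherwise chooses $u_0$. Some fixed order of the groups therefore obtains a fraction of the optimal EVOI of at least
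$$\Big(1-\frac1d\Big)\frac{Gb}K\ge\Big(1-\frac1d\Big)^2\frac{G(\tau-1)}K\ge\frac{(G-2)(\tau-1)}K.$$

**Theorem 5.** *(The best guarantee from $O(m^\tau)$ queries is of order $\tau d/K$.)*

Fix $k$, $n$ and an integer $2\le\tau<K$, and let $d=n-\lfloor\log_k\tau\rfloor$. Let $\rho(\tau)$ be the supremum of those $\alpha$ for which $N_{k,n}(m,\alpha)=O(m^\tau)$. Then
$$\frac{\tau-1}K\,\max\Big\{\frac d2,\;d-3-2\lceil\log_2d\rceil^2\Big\}\;\le\;\rho(\tau)\;\le\;\frac{\tau(d+1)}K.$$
The ratio of the two bounds is at most 8, and it tends to 1 as both $\tau$ and $d$ grow.

*Proof.* The two algorithms give the lower bound. When the second algorithm does not apply, the second term of the maximum is negative.

For the upper bound, suppose that the cube has $\alpha$-sufficient sets $Q$ of size $O(m^\tau)$. Fix $p\le1/(2K)$, and take $\delta=p^2$ and $t=d\tau$. Then $|Q|^d=O(m^t)$, so Theorem 3 applies for large $m$. Since $k^{n-d}\le\tau$, the argument for (4) gives
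$$\alpha\big(1-(1-p)^K\big)\le\tau(d+1)p+p^2.$$
Dividing by $p$ and letting $p\to0$ gives $\alpha K\le\tau(d+1)$.

The claims about the ratio follow directly, using $\tau/(\tau-1)\le2$ and $(d+1)/d\le2$. □

For $n\ge2$, the case $\tau=k$ gives $\rho(k)\le nk/K$. By Theorem 4, no query sets of size $O(m^k)$ can improve on the worst-case guarantee of decision queries by a factor greater than $k/(k-1)$.

## 8 Discussion

We asked how far the sufficient query sets of Cohn et al. (2014) can be reduced. In the worst case, exact myopic sufficiency allows no reduction, and approximate myopic sufficiency allows only the saving in the exponent that comes from discarding decision queries. For trees, decision-set queries that mention few decisions are within a constant factor of the best guarantee for each integer size exponent $2\le\tau<k^n$.

These results concern the cardinality of a set that is fixed before the prior is known. They do not imply that query selection is computationally hard, since a large set can be searched implicitly, as in Viappiani and Boutilier (2010). They give a reason to generate queries from the agent's beliefs instead of listing them in advance.

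Our lower bounds use a problem in which all $m$ values can vary freely, and structured problems may admit much smaller sets. We have also not optimized the polynomials $C$, which are large. Two questions remain open: the exact value of $\rho(\tau)$ for $n\ge2$, and the size of the smallest sufficient set when values are linear in a low-dimensional parameter.
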